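\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\begin{document}
\title{A Universal Conversion of P-Values into Posterior Probabilities, for Convex Tests and Nonregular Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Existing rules that turn a $p$ value and a sample size into a posterior probability are derived from normal or chi-square theory. We show that a single rule holds far beyond that theory. The Bayes factor in favor of the null hypothesis is
\[
B_{01}\sim \frac{n\,p}{h\bigl(n^{-1}\log(1/p)\bigr)},
\]
where $h$ is the prior density of half the Bahadur slope of the test.

We prove this for statistics that are asymptotically convex functionals of a Gaussian process, under a regular variation condition on the prior. Kolmogorov--Smirnov, Cram\'er--von Mises and Davies tests are included, as are Bayes tests in unidentifiable mixtures. No formula for the null distribution is needed, and the posterior probability is recovered with uniformly vanishing error. We deduce the optimal adaptive significance level with its exact constant, and the sharp Robust Lower Bound for all these tests.

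At fixed alternatives, the same rule recovers the full-data Bayes factor from its own $p$ value in nonlattice i.i.d.\ models of any dimension. Apart from a moment condition and a density $h$, it is enough that the information about the parameter be $o(\sqrt n)$. This threshold is sharp.
\end{abstract}

\section{The Missing Exchange Rate for $p$ values}

\begin{quote}
\textit{In spite of the difference in principle between my tests and those based on the $P$ integrals \dots\ it appears that there is not much difference in the practical recommendations.} \hfill (Harold Jeffreys, 1961)
\end{quote}

Scientists report $p$ values for almost every kind of testing problem, and they want to know how probable the null hypothesis is. A conversion between the two is attractive because one rule might serve for all those problems. The main proposals are these.
\begin{itemize}
\item Vovk (1993) and Sellke, Bayarri and Berger (2001) give the Robust Lower Bound $B_{01}\ge -e\,p\log p$. It assumes a shape for the density of $p$ under the alternative, and it does not involve $n$.
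\item P\'erez and Pericchi (2014) let the significance level decrease like $(\log n)^{q/2-1}n^{-q/2}$ for a test with $q$ degrees of freedom. From this, Pericchi and P\'erez (2017) obtain the Adaptive Robust Lower Bound (ARLB)
\begin{equation}\label{arlb}
O_L=p\log(1/p)\,\Gamma(q/2)\Bigl[\frac{2n}{\chi^2_p(q)+q\log n}\Bigr]^{q/2}.
\end{equation}
They prove consistency for a normal mean and observe close agreement with Bayes factors in examples. See also V\'elez, P\'erez and Pericchi (2022).
\item Johnson (2005) and Yuan and Johnson (2008) compute the Bayes factor of the test statistic itself, when it has a standard noncentral distribution.
\item Wagenmakers (2022) and Aust, Pawel and Wagenmakers (2026) develop Jeffreys's approximation into the rule $3p\sqrt n$ for Wald tests. Velidi et al.\ (2025) give a variant that is consistent for a wide class of tests, and study its accuracy by simulation.
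\item Rubin and Sethuraman (1965) show that Bayes-optimal thresholds lie in the moderate deviation range. Polson, Sokolov and Zantedeschi (2026) locate the optimal Kolmogorov--Smirnov threshold up to $O(\sqrt{\log\log n})$.
\end{itemize}
Consistency does not fix the value of a posterior probability, since multiplying a consistent Bayes factor by $1000$ leaves it consistent. Outside normal and chi-square theory, we know of no general result giving that value.

\subsection{Does the conversion depend on the test?}

Under a given alternative, $\log(1/p)$ grows like $nc$, where $c$ is half the Bahadur slope. Let $h$ be the prior density of $c$. If $p$ were exactly $e^{-nc}$, its density under the alternative would be $1/B^*_n(p)$, where
\begin{equation}\label{cal}
B^*_n(p)=\frac{n\,p}{h\bigl(n^{-1}\log(1/p)\bigr)} .
\end{equation}
We call (\ref{cal}) the \emph{universal calibration}.

This argument is only a guess. Posterior probabilities depend on windows of bounded width in $\log p$, while the noise in $\log p$ is unbounded. Moreover, for most tests neither the null nor the alternative distribution is known to the required accuracy. We prove that the guess is nevertheless right to a factor $1+o(1)$, in two regimes. Section 2 treats polynomially small $p$ values, where the decision is made. Section 3 treats exponentially small ones, and also shows where the law fails.

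The closest antecedents of Section 3 are the following. Bahadur and Bickel (2009) prove first-order optimality of the $p$ value of a Bayes test. Woodroofe (1978) finds exact large deviations of likelihood ratio statistics in exponential families, using the change of measure to a mixture that we also use. Kosut and Sankar (2017) find a related gap of $\log n$ between two kinds of universal codes on a finite alphabet. In Section 2 we use two known techniques: Ehrhard's inequality for the distribution of a convex Gaussian functional (see Lifshits, 1995), and strong approximation for moderate deviations (see Inglot and Ledwina, 1990).

\section{The Universal Calibration}

Let $P_0$ and $P_1$ be the laws under $H_0$ and $H_1$, averaged over the priors, and let $\omega=P(H_1)/P(H_0)$. A Bayes factor $B_{01}$ gives the posterior probability $[1+\omega/B_{01}]^{-1}$ for $H_0$. The test rejects for large values of $T_n$. Constants $c,C$ may change from line to line.

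Let $Z$ be a centered Gaussian vector in a separable Banach space $\mathbb B$. Let $\mathcal K$ be the unit ball of its Cameron--Martin space, a compact subset of $\mathbb B$.

\begin{assumption}[the test]\label{A1}
$T:\mathbb B\to\mathbb R$ is convex and continuous, and $T(Z)$ has a continuous distribution function. For some $k\ge1$ the limit
\[
N(x)=\lim_{r\to\infty}T(rx)_+^{1/k}/r
\]
exists and is finite for every $x$. The scale of $T$ is chosen so that $\max_{\mathcal K}N=1$.
\end{assumption}

For a supremum or a norm, $k=1$ and $N=T_+$. For a log Bayes factor, $k=2$.

\begin{assumption}[the prior]\label{A2}
Each alternative has a size $R>0$ and a direction $U\in\mathcal U\subset\{N=1\}$. Either $\mathcal U$ is compact or $T_+=N^k$. The size has a prior density $g$, regularly varying at $0$ with index $d-1$, where $d>0$. For small $r$, the joint law of $(R,U)$ is $g(r)w(r,u)\,dr\,\nu(du)$, where $\nu$ is a probability, $w$ is bounded, and $w(r,u)\to1$ as $r\to0$.
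\end{assumption}

Thus, near the null, the direction is asymptotically independent of the size. Its law $\nu$ is arbitrary and may be infinite-dimensional.

\begin{assumption}[Gaussian approximation]\label{A3}
There is $\gamma>0$ such that, for every $A$ and $n$, the data can be coupled with a copy of $Z$ independent of $(R,U)$ so that the following events have probability at most $C_An^{-A}$.

Under each null distribution: $|T_n-T(Z)|>n^{-\gamma}$.

Under $P_1$: $|T_n-T(\sqrt nRU+Z)|>n^{-\gamma}$, and at least one of these two statistics is at most $(\log n)^k$.
\end{assumption}

Put $\Psi(t)=P(T(Z)>t)$. The $p$ value is $p_n=\Psi_n(T_n)$, where either $\Psi_n(t)=\sup_{H_0}P(T_n\ge t)$ or $\Psi_n=\Psi$. The local Bahadur slope is $R^2$, so in (\ref{cal}) we take
\[
h(y)=g(\sqrt{2y})/\sqrt{2y}.
\]

A $p$ value may be discrete, and it is always reported with rounding. We therefore condition on $p_n\in I=(a,b]$, and compare
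\[
B_{01}(I)=\frac{P_0(p_n\in I)}{P_1(p_n\in I)}\qquad\text{with}\qquad
B_n^*(I)=\frac{b-a}{\int_I dp/B_n^*(p)} .
\]

\begin{theorem}\label{T1}
Suppose Assumptions \ref{A1}--\ref{A3} hold. Fix $A>0$ and $0<\kappa<1$. Let $\mathcal I_n$ be the family of intervals $(a,b]\subset(0,1]$ with $n^{-A}\le a\le\kappa b$.

(i) If $I_n=(a_n,b_n]\in\mathcal I_n$ and $b_n\to0$, then
\[
P_0(p_n\in I_n)\sim b_n-a_n,\qquad P_1(p_n\in I_n)\sim\int_{I_n}\frac{dp}{B_n^*(p)} .
\]
In particular $B_{01}(I_n)\sim B_n^*(I_n)$.

(ii) The posterior probability is recovered uniformly:
\[
\sup_{I\in\mathcal I_n}\Bigl|P(H_0\mid p_n\in I)-\frac1{1+\omega/B_n^*(I)}\Bigr|\to0 .
\]
\end{theorem}
\begin{proof}See Appendix A, which also proves the two corollaries below.\end{proof}

Here $A$ may be arbitrarily large and $\kappa$ arbitrarily close to one. The test, the model and the prior enter the answer only through $h$.

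\begin{corollary}[the adaptive level]\label{C1}
Under the same assumptions, put
\[
\alpha_n^*=\frac{\omega}{n}\,h\Bigl(\frac{d\log n}{2n}\Bigr).
\]
For every $\varepsilon>0$ and large $n$, every level $\alpha$ with $|\alpha/\alpha_n^*-1|>\varepsilon$ has larger risk $P_0(p_n\le\alpha)+\omega P_1(p_n>\alpha)$ than $\alpha_n^*$.
\end{corollary}

If $g(r)\sim c\,r^{d-1}$, then as $p\to0$ with $p\ge n^{-A}$,
\begin{equation}\label{power}
B_n^*(p)\sim \frac{n^{d/2}\,p}{c\,(2\log(1/p))^{d/2-1}},\qquad
\alpha_n^*\sim\omega c\,\frac{(d\log n)^{d/2-1}}{n^{d/2}} .
\end{equation}
So the form of the adaptive level of P\'erez and Pericchi (2014) is right for all these tests, and its constant is determined. The exponent is the dimension $d$ of the \emph{prior}, which need not equal the degrees of freedom of the test.

\begin{corollary}[the full data]\label{C2}
Suppose in addition that $T_n$ is a strictly increasing function of the full-data Bayes factor $B_{10}=dP_1/dP_0$. Then $B_{01}\sim B_n^*(p_n)$ along every sequence of samples with $n^{-A}\le p_n\to0$. If $A>d/2$ and $\tilde p_n$ is $p_n$ truncated to $[n^{-A},1/2]$, then
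\[
\sup_{\text{samples}}\Bigl|P(H_0\mid \text{data})-\frac1{1+\omega/B_n^*(\tilde p_n)}\Bigr|\to0 .
\]
\end{corollary}

\subsection{Examples}

\subsubsection{Nested normal linear models}
This classical case serves as a check. Keep the number of regressors fixed. Take the $q$ tested regressors orthogonal to the others, with Gram matrix $nI_q$, and let $\theta$ be their coefficient divided by $\sigma$. Then
\[
T_n=\sqrt{qF}=|\sqrt n\theta+Z|\,\sigma/\hat\sigma,\qquad Z\sim N(0,I_q).
\]
Since $|\hat\sigma/\sigma-1|\le n^{-1/3}$ with probability $1-O(n^{-A})$, Assumption \ref{A3} holds with $T=|\cdot|$, $R=|\theta|$ and $\gamma=1/4$.

Let $\theta$ have a density $f$ that is continuous and positive at $0$. Then (\ref{power}) holds with $d=q$ and $c=2\pi^{q/2}f(0)/\Gamma(q/2)$. Comparing with (\ref{arlb}),
\[
\frac{O_L}{B_n^*(p)}\sim(2\pi)^{q/2}f(0)\Bigl[\frac{2\log(1/p)}{2\log(1/p)+q\log n}\Bigr]^{q/2}.
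\]
For the prior $N(0,I_q)$ the ARLB is thus asymptotically a lower bound. At the decision boundary it is too small by the factor $2^{-q/2}$.

\subsubsection{Goodness of fit}
Let $X_1,\dots,X_n$ be i.i.d.\ from $F_\theta$, and test $H_0:F=F_0$. Let $\mathcal F$ be a uniformly bounded, pointwise measurable class of functions of VC type, meaning that its $L_2$ covering numbers are polynomial uniformly in the measure. Put
\[
\mathbb G_n(f)=n^{-1/2}\sum_{i}\bigl(f(X_i)-F_0f\bigr),
\]
let $Z$ be the $F_0$-Brownian bridge on $\mathcal F$, and let $\|\cdot\|$ be the supremum over $\mathcal F$.

\begin{proposition}\label{P1}
Let $T$ be sublinear and Lipschitz for $\|\cdot\|$, with $T_n=T(\mathbb G_n)$ measurable. Let the directions $U$ lie in a separable space, with $T(U)=1$. Suppose that for all alternatives
\[
\|F_\theta-F_0\|_{TV}\le CR,\quad \|F_\theta-F_0-RU\|\le CR^2,\quad T(F_\theta-F_0)\ge c\min(R,1).
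\]
Then Assumption \ref{A3} holds with $k=1$.
\end{proposition}
\begin{proof}See Appendix B.\end{proof}

This covers the Kolmogorov--Smirnov and Cram\'er--von Mises tests in any dimension, the Kuiper and Watson tests, and the square root of Pearson's statistic.

For a smooth $d$-parameter family with derivative $D$ at the null, take $R=T(D\theta)$ and $U=D\theta/R$. If the conditions above hold and the prior density $f$ is continuous and positive at $0$, polar coordinates give (\ref{power}) with
\[
c=d\,f(0)\,\mathrm{vol}\{\theta:T(D\theta)\le1\}.
\]
Table \ref{tab} gives the result for a normal shift. In its first row $\sqrt{\pi\log(1/p)}=3.07$ at $p=0.05$, which is the $3p\sqrt n$ rule.

\begin{table}[h]
\centering
\begin{tabular}{lccc}
\hline
Test & $R^2/\theta^2$ & $B_n^*(p)/(p\sqrt{n\log(1/p)})$ & $\alpha_n^*\sqrt{n\log n}/\omega$\\
\hline
two-sided $z$ & $1$ & $1.77$ & $0.80$\\
Cram\'er--von Mises & $\pi/(2\sqrt3)$ & $1.69$ & $0.84$\\
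Kolmogorov--Smirnov & $2/\pi$ & $1.41$ & $1$\\
\hline
\end{tabular}
\caption{Limiting constants for $N(0,1)$ against $N(\theta,1)$, with $\theta\sim N(0,1)$.}
\label{tab}
\end{table}

The prior may also be nonparametric. On the line, let $F_\theta=(1-\varepsilon)F_0+\varepsilon G$ with $F_0$ continuous. Here $G$ is any random continuous distribution function with $T(G-F_0)$ bounded away from zero. The weight $\varepsilon$ is independent of $G$, with a bounded density $f$ that is continuous and positive at $0$. With $R=\varepsilon\,T(G-F_0)$ we get (\ref{power}) for $d=1$ and $c=f(0)E[1/T(G-F_0)]$.

\subsubsection{A nonregular example: a parameter absent under the null}
Let $dF_\theta/dF_0=1+r\xi_v$, where $\theta=(r,v)$ and $v$ lies in a compact Euclidean set $V$. The functions $\xi_v$ are bounded and Lipschitz in $v$ for the supremum norm, with $F_0\xi_v=0$ and $F_0\xi_v^2=1$. An example is a mixture of $F_0$ with a component of unknown location.

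Let $v$ have a prior $\mu$ of full support. Let $r$ be independent of $v$, with density $g(r)=c\,r^{d-1}(1+O(r))$ on $(0,r_0]$, where $r_0\sup|\xi_v|\le1/2$.

Proposition \ref{P1} applies to the score test $\max_v\mathbb G_n(\xi_v)$ of Davies (1977), with $R=r$. Appendix B shows that the Bayes factor itself also satisfies our assumptions, with $k=2$ and the same $R$. So (\ref{power}) holds for both tests, and for the second it gives the posterior probability given all the data. There is no chi-square limit here. The dimension of $V$ and the prior $\mu$ both drop out of the conversion.

\begin{remark}
Convex acceptance regions alone would not suffice. For a normal mean, put the prior on $\theta>0$, and let the two ends of the acceptance interval move outwards in turns, by unit steps. While the left end moves from $-j$ to $-j-1$ and the right end stays at $j$, the $p$ value is roughly halved. These $p$ values require a negative observation, so their $P_1$-probability is far below that given by Theorem \ref{T1}.
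\end{remark}

\section{Robustness and Exactness}

We first ask what can be said if $h$ is not specified. If only $g\le C$ is known, then (\ref{cal}) gives the adaptive bound $B_n^*(p)\ge p\sqrt{2n\log(1/p)}/C$. If only the shape of the prior is known, the Robust Lower Bound appears.

\begin{theorem}\label{T2}
Let $T$ satisfy Assumption \ref{A1}, and let $\mathcal U\ne\emptyset$ be as in Assumption \ref{A2}. Observe $T(Z)$ under $H_0$ and $T(RU+Z)$ under $H_1$. Let $\Gamma$ be the class of priors under which $R$ has a nonincreasing density given $U$. For fixed $0<\kappa<1$, as $p\to0$,
\[
\inf_\Gamma B_{01}\bigl((\kappa p,p]\bigr)\sim\frac{1-\kappa}{\log(1/\kappa)}\cdot 2\,p\log(1/p).
\]
If instead $\Gamma$ requires that $R^2$ given $U$ be a mixture of exponentials, the constant $2$ becomes $e$.
\end{theorem}
\begin{proof}See Appendix A.\end{proof}

The rounding factor tends to one as $\kappa\to1$. For the $z$ test, the constant $2$ is due to Berger and Sellke (1987).

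We now turn to fixed alternatives, and drop all convexity and Gaussian assumptions. Let $X_i$ be i.i.d.\ from $F_\theta\ll F_0$, with $\theta$ in any measurable space and $\ell_\theta=\log dF_\theta/dF_0$ jointly measurable. The null is $F_0$. Write
\[
K=\int\ell_\theta\,dF_\theta,\qquad S_m=\sum_{i\le m}\ell_\theta(X_i),\qquad D_m=S_m-L_m,
\]
where $L_m$ is the value of $\log B_{10}$ after $m$ observations. Then $I_m=E_1D_m$ is the mutual information between $\theta$ and $(X_1,\dots,X_m)$.

Two lemmas are needed. The first is a familiar form of Pinsker's inequality.

\begin{lemma}\label{L1}
If $Ee^{-\Delta}\le1$ and $E\Delta\le\delta$, then $E|\Delta|\le\delta+3\sqrt\delta$.
\end{lemma}
\begin{proof}
We have $e^{-y}-1+y\ge y_-^2/2$ for all $y$. Hence $E\Delta_-\le\sqrt{2\delta}$, and $E|\Delta|=E\Delta+2E\Delta_-$.
\end{proof}

\begin{lemma}\label{L2}
Let $\zeta_i$ be i.i.d., nonlattice and of finite variance. Let $W$ be independent of them, with a density whose Fourier transform is Lipschitz and compactly supported. Then the density $\varrho_j$ of $W+\zeta_1+\dots+\zeta_j$ satisfies $\|\varrho_j'\|_1\le C/\sqrt{j+1}$.
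\end{lemma}
\begin{proof}
Center the $\zeta_i$ and let $\chi$ be their characteristic function. On the support of $\hat\varrho_0$ we have $|\chi(y)|\le e^{-cy^2}$ and $|\chi'(y)|\le C|y|$. So $M_j(y)=y\hat\varrho_0(y)\chi(y)^j$ satisfies
\[
\|M_j\|_2\le C(j+1)^{-3/4},\qquad \|M_j'\|_2\le C(j+1)^{-1/4}.
\]
Apply Carlson's inequality $\|u\|_1^2\le C\|u\|_2\|xu\|_2$ to $u=\varrho_j'$, and use Plancherel's identity.
\end{proof}

\begin{theorem}\label{T3}
Suppose that
\begin{enumerate}
\item[(a)] for almost every $\theta$, the law of $\ell_\theta(X)$ under $F_\theta$ is nonlattice with finite variance;
\item[(b)] $K$ has an almost everywhere continuous prior density $h$;
\item[(c)] $I_n=o(\sqrt n)$.
\end{enumerate}
Let $p_n$ be the exact $p$ value of the statistic $B_{10}$. Then, in $P_1$-probability,
\[
n\,p_nB_{10}\to h(K)\qquad\text{and}\qquad B_{01}/B_n^*(p_n)\to1 .
\]
\end{theorem}

So $\log(1/p_n)-\log B_{10}=\log n+O_P(1)$, with coefficient one in every dimension.

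If the model is covered by $\mathcal N(\varepsilon)$ Kullback--Leibler balls of divergence $\varepsilon^2$, then $I_n\le n\varepsilon^2+\log\mathcal N(\varepsilon)$ (Yang and Barron, 1999). Hence (c) holds whenever $\log \mathcal N(\varepsilon)=o(\varepsilon^{-2})$. This includes smooth compact finite-dimensional families, identifiable or not. It also includes densities on $[0,1]^m$ that are bounded away from zero and lie in a H\"older ball of order above $m/2$.

\begin{proof}
Put $h_n(t)=h(t/n)/n$. The main step is the following claim.

\emph{If $W$ is independent of everything else and has a density, then the total variation distance between the $P_1$-law of $L_n+W$ and $h_n$ tends to zero.}

Densities as in Lemma \ref{L2} are dense among probability densities: truncate, then convolve with a Fej\'er kernel. So we may assume that $W$ has such a density.

\emph{Step 1: replacing $L_n$ by $S_n$.} Let $j_0=0$, let $j_i=2^{i-1}$ for $1\le i\le J$, where $n/4<j_J\le n/2$, and let $j_{J+1}=n$. Put
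\[
V_i=S_n-D_{n-j_i}+W,\qquad \Delta_i=D_{n-j_i}-D_{n-j_{i+1}} .
\]
Then $V_0=L_n+W$ and $V_{J+1}=S_n+W$.

The increments $I_m-I_{m-1}=I(\theta;X_m\mid X_1,\dots,X_{m-1})$ are nonincreasing. Therefore $I_{m'}-I_m\le2(m'-m)I_n/n$ for $n/2\le m<m'\le n$. Using also $E_1\Delta_J\le I_n$, we get
\[
E_1\Delta_i\le4(j_i+1)I_n/n,\qquad 0\le i\le J .
\]
Furthermore $E_1e^{-\Delta_i}\le1$, because $e^{-\Delta_i}$ is the ratio of the posterior predictive density of a block of observations to its true density.

Given $\theta$ and $X_1,\dots,X_{n-j_i}$, both $V_i$ and $V_{i+1}$ are translates of $W+S_n-S_{n-j_i}$, and they differ by the known number $\Delta_i$. By Lemma \ref{L2}, the distance between the laws of $V_0$ and $V_{J+1}$ given $\theta$ is at most $\min\{1,C(\theta)\Xi_n(\theta)\}$, where $C(\theta)<\infty$ and
\[
\Xi_n(\theta)=\sum_{i=0}^J\frac{E_\theta|\Delta_i|}{\sqrt{j_i+1}} .
\]
Lemma \ref{L1} and (c) give
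\[
E\,\Xi_n\le C\Bigl(\frac{I_n}{\sqrt n}+\sqrt{\frac{I_n}n}\,\log n\Bigr)\to0 .
\]
By bounded convergence, the distance between the laws of $L_n+W$ and $S_n+W$ tends to zero.

\emph{Step 2: replacing $S_n$ by $nK$.} Let $\sigma_\theta^2$ be the variance in (a). Given $\theta$, the variable $(S_n+W-nK)/\sqrt n$ converges in law to $N(0,\sigma_\theta^2)$. By Lemma \ref{L2} its densities have derivatives bounded in $L^1$. Being tight, they are relatively compact in $L^1$, so the convergence holds in total variation.

It remains to compare the laws of $K+\sigma_\theta\zeta/\sqrt n$ and $K$, where $\zeta$ is standard normal. Rounding $\sigma_\theta$ down to a power of $1+\varepsilon$ changes the first law by $O(\varepsilon)$. On each of the countably many resulting cells, $K$ has a subprobability density. Its convolution with a shrinking normal density converges to it in $L^1$. Summing over the cells and letting $\varepsilon\to0$ proves the claim.

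\emph{Step 3: the $p$ value.} Put
\begin{equation}\label{mn}
m_n(t)=e^tP_0(L_n\ge t)=E_1\bigl[e^{t-L_n};\,L_n\ge t\bigr].
\end{equation}
Then $p_nB_{10}=m_n(L_n)$. Also, $m_n$ is the $P_1$-density of $L_n$ minus an independent standard exponential variable. The claim gives $\|m_n-h_n\|_1\to0$.

Let $W_+$ and $W_-$ be uniform on $(0,\delta)$ and $(-\delta,0)$. Applying the claim again,
\[
m_n(L_n+W_\pm)/h_n(L_n+W_\pm)\to1
\]
in probability. Lemma \ref{L1} gives $D_n/n\to0$, so $L_n/n\to K$. Almost surely $h$ is continuous and positive at $K$. Hence $n\,m_n(L_n+W_\pm)\to h(K)$.

Since $e^{-t}m_n(t)$ is nonincreasing,
\[
e^{-\delta}m_n(L_n+W_+)\le m_n(L_n)\le e^{\delta}m_n(L_n+W_-).
\]
Letting $\delta\to0$ proves the first assertion. It implies $n^{-1}\log(1/p_n)\to K$, and the second follows.
\end{proof}

\begin{theorem}\label{T4}
There is a model and prior satisfying (a), (b) and $I_n=O(\sqrt n)$ for which both conclusions of Theorem \ref{T3} fail.
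\end{theorem}
\begin{proof}
Let $X$ have independent $N(\theta_i,1)$ coordinates, $i\ge0$, with $\theta\in\ell^2$, and test $\theta=0$. Then $K=|\theta|^2/2$ and $\ell_\theta(X)\sim N(K,2K)$, so (a) holds.

\emph{The prior.} Let $\iota>0$ be the mutual information between a fair sign and that sign plus standard normal noise. Put $M=300$ and $n_{j+1}=n_j^2$, with $n_1$ so large that $(M/\iota)\sum_jn_j^{-1/2}\le1$.

Draw $K$ uniformly from $[1,2]$, so that $h\le1$. Let $\rho_j\in[0,M\sqrt{n_j})$ be the remainder of $n_jK$ modulo $M\sqrt{n_j}$, and put $d_j=\lfloor\rho_j/\iota\rfloor$. Divide the coordinates $i\ge1$ into blocks of sizes $\lceil M\sqrt{n_j}/\iota\rceil$. In block $j$, set the first $d_j$ coordinates to $\pm n_j^{-1/2}$ with independent fair signs, and the others to zero. Finally choose $\theta_0\in[1,2]$ so that $|\theta|^2=2K$.

\emph{The information.} Write $D_n=\sum_jD_{n,j}+D_n'$. Here $D_{n,j}$ is the log ratio of the likelihood of block $j$ given $\theta$ to its likelihood given $K$. The term $D_n'$ is the log ratio of the likelihood given $K$ to the marginal likelihood.

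Each sign contributes information at most $\min\{\log2,n/(2n_j)\}$, so
\[
E_1D_{n,j}\le C\sqrt{n_j}\min(1,n/n_j).
\]
The blocks are independent given $K$, and the law of block $j$ depends on $K$ only through $d_j$. Coordinate $0$ carries information $O(\log n)$. Hence
\[
E_1D_n'\le C\log n+C\sum_j\min(\log n_j,\,n/\sqrt{n_j})=O(\log n).
\]
Together these give $I_n=O(\sqrt n)$.

\emph{The failure.} Take $n=n_j$. The sum of all terms of $D_n$ other than $D_{n,j}$ is $O_P(n^{1/4})$, by the bounds above and Lemma \ref{L1}. Given $K$, the term $D_{n,j}$ is a sum of $d_j$ i.i.d.\ variables with mean $\iota$ and finite variance, so it equals $\rho_j+O_P(n^{1/4})$. Therefore
\[
L_n=(nK-\rho_j)+\sqrt{2nK}\,\zeta+o_P(\sqrt n),\qquad \zeta\sim N(0,1).
\]
With probability at least $0.95$ for large $j$, $L_n$ lies in $[n/2,3n]$ and within $5\sqrt n$ of a multiple of $M\sqrt n$. This set is covered by $(25/M+o(1))n$ unit intervals.

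If $t$ belongs to one of these intervals and $n\,m_n(t)\le2$, then (\ref{mn}) shows that the part of the interval from $t$ onwards has probability at most $2e/n$. Letting $t$ decrease to its infimum and summing over the intervals,
\[
P_1(n\,p_nB_{10}\le2)\le0.05+50e/M+o(1)<0.6 .
\]
Since $h\le1$, both conclusions fail.
\end{proof}

\section{Final Comments}

For the tests considered here, a $p$ value and a sample size determine the posterior probability asymptotically, once a single one-dimensional density is given. That density says how large an effect the test is expected to see. It cannot be dispensed with, since it appears in the limit. The Robust Lower Bound is what remains when only its shape is known, and the adaptive level is what results when it behaves like a power at zero.

The results have limits. We give no finite-sample error bounds. Theorem \ref{T1} requires a null limit law free of nuisance parameters, and it excludes priors whose mass near the null vanishes faster than every power. Theorem \ref{T3} concerns the Bayes test, and makes no claim for lattice likelihood ratios.

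\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{2pt}
Aust, F., Pawel, S. and Wagenmakers, E.-J. (2026). Extracting Bayesian evidence from frequentist $p$-values. arXiv:2607.12132.

Bahadur, R. R. and Bickel, P. J. (2009). An optimality property of Bayes' test statistics. \emph{IMS Lecture Notes Monogr. Ser.} 57, 18--30.

Berger, J. O. and Sellke, T. (1987). Testing a point null hypothesis: the irreconcilability of $P$ values and evidence. \emph{J. Amer. Statist. Assoc.} 82, 112--122.

Berthet, P. and Mason, D. M. (2006). Revisiting two strong approximation results of Dudley and Philipp. \emph{IMS Lecture Notes Monogr. Ser.} 51, 155--172.

Bingham, N. H., Goldie, C. M. and Teugels, J. L. (1987). \emph{Regular Variation}. Cambridge University Press.

Borell, C. (1975). The Brunn--Minkowski inequality in Gauss space. \emph{Invent. Math.} 30, 207--216.

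Davies, R. B. (1977). Hypothesis testing when a nuisance parameter is present only under the alternative. \emph{Biometrika} 64, 247--254.

Ehrhard, A. (1983). Sym\'etrisation dans l'espace de Gauss. \emph{Math. Scand.} 53, 281--301.

Inglot, T. and Ledwina, T. (1990). On probabilities of excessive deviations for Kolmogorov--Smirnov, Cram\'er--von Mises and chi-square statistics. \emph{Ann. Statist.} 18, 1491--1495.

Jeffreys, H. (1961). \emph{Theory of Probability}, 3rd ed. Oxford University Press.

Johnson, V. E. (2005). Bayes factors based on test statistics. \emph{J. R. Stat. Soc. B} 67, 689--701.

Kosut, O. and Sankar, L. (2017). Asymptotics and non-asymptotics for universal fixed-to-variable source coding. \emph{IEEE Trans. Inform. Theory} 63; arXiv:1412.4444.

Lifshits, M. A. (1995). \emph{Gaussian Random Functions}. Kluwer.

P\'erez, M. E. and Pericchi, L. R. (2014). Changing statistical significance with the amount of information: the adaptive $\alpha$ significance level. \emph{Statist. Probab. Lett.} 85, 20--24.

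Pericchi, L. R. and P\'erez, M. E. (2017). Converting P-values in adaptive robust lower bounds of posterior probabilities to increase the reproducible scientific ``findings''. arXiv:1711.06219.

Polson, N. G., Sokolov, V. and Zantedeschi, D. (2026). Bayes risk for goodness of fit tests. arXiv:2602.15297.

Rubin, H. and Sethuraman, J. (1965). Bayes risk efficiency. \emph{Sankhy\=a A} 27, 347--356.

Sellke, T., Bayarri, M. J. and Berger, J. O. (2001). Calibration of $p$ values for testing precise null hypotheses. \emph{Amer. Statist.} 55, 62--71.

van der Vaart, A. W. and Wellner, J. A. (1996). \emph{Weak Convergence and Empirical Processes}. Springer.

V\'elez, D., P\'erez, M. E. and Pericchi, L. R. (2022). From $p$-values to posterior probabilities of hypothesis. arXiv:2202.06864.

Velidi, P. et al. (2025). Generalized Jeffreys's approximate objective Bayes factor. arXiv:2510.10358.

Vovk, V. (1993). A logic of probability, with application to the foundations of statistics. \emph{J. R. Stat. Soc. B} 55, 317--351.

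Wagenmakers, E.-J. (2022). Approximate objective Bayes factors from $p$-values and sample size: the $3p\sqrt n$ rule. PsyArXiv.

Woodroofe, M. (1978). Large deviations of likelihood ratio statistics with applications to sequential testing. \emph{Ann. Statist.} 6, 72--84.

Yang, Y. and Barron, A. (1999). Information-theoretic determination of minimax rates of convergence. \emph{Ann. Statist.} 27, 1564--1599.

Yuan, Y. and Johnson, V. E. (2008). Bayesian hypothesis tests using nonparametric statistics. \emph{Statist. Sinica} 18, 1185--1200.
\par\endgroup

\appendix
\section{The calibration of convex tests}

For a closed set $E$ write $z(E)=\Phi^{-1}(P(Z\in E))$. We use two inequalities.
\begin{itemize}
\item Ehrhard (1983): if $E,E',E''$ are closed and convex, $0<\lambda<1$ and $E''\supset\lambda E+(1-\lambda)E'$, then $z(E'')\ge\lambda z(E)+(1-\lambda)z(E')$.
\item Borell (1975): $z(E+r\mathcal K)\ge z(E)+r$ for $r>0$.
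\end{itemize}
We also use Fernique's theorem, that $Ee^{c\|Z\|^2}<\infty$ for some $c>0$.

Put $H(r)=P(R\le r)$. Regular variation (Bingham, Goldie and Teugels, 1987, Chapter 1) gives, as $r\to0$: $g(r')\sim g(r)$ whenever $r'\sim r$; $H(r)\sim rg(r)/d$; and $H(\lambda r)\le C\lambda^{d+1}H(r)$ for all $\lambda\ge1$.

\begin{lemma}\label{L3}
Put $f_r(x)=T(rx)_+/r^k$. Let $E$ be a compact set or $E=\mathcal U$. For each $\varepsilon>0$ there are $\delta>0$ and $r_1$ such that
\[
|f_r(x+y)-N(x)^k|\le\varepsilon\qquad\text{for }x\in E,\ \|y\|\le\delta,\ r\ge r_1 .
\]
\end{lemma}
\begin{proof}
The function $\sup_{r\ge1}f_r$ is finite, convex and lower semicontinuous on a Banach space, hence locally bounded. The nonnegative convex functions $f_r$ are therefore locally Lipschitz uniformly in $r$. Together with pointwise convergence, this proves the claim for compact $E$. If $T_+=N^k$, then $f_r=N^k$ and $N$ is the gauge of a convex neighborhood of zero. So $N$ is Lipschitz, which proves the claim for $E=\mathcal U$.
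\end{proof}

\begin{lemma}\label{L4}
Let $Q(s)=\Psi(s^k)$. As $s\to\infty$, we have $-\log Q(s)\sim s^2/2$, and $Q(s+y/s)/Q(s)\to e^{-y}$ locally uniformly in $y$.
\end{lemma}
\begin{proof}
By Ehrhard's inequality, $\psi(t)=z(\{T\le t\})$ is concave.

Let $0<a<1$. By Lemma \ref{L3} there is $\delta>0$ such that, for large $s$, the set $\{T\le s^k\}$ contains $\{\|y\|\le\delta s\}+as\mathcal K$. Borell's inequality gives $\psi(s^k)\ge as$ for large $s$.

Let $a>1$, and choose $x\in\mathcal K$ with $N(x)=1$. For large $s$ we have $T(asx)>s^k$. So some continuous linear functional $l$ satisfies $\{T\le s^k\}\subset\{l<as\,l(x)\}$. Since $l(x)$ is at most the standard deviation of $l(Z)$, we get $\psi(s^k)\le as$.

Thus $\psi(t)\sim t^{1/k}$. By concavity the one-sided derivatives satisfy $\psi'(t)\sim t^{1/k-1}/k$. So $\tau(s)=\psi(s^k)$ is locally Lipschitz, with $\tau(s)\sim s$ and $\tau'(s)\to1$. Since $Q=1-\Phi(\tau)$,
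\[
-(\log Q)'(s)=\tau'(s)\frac{\Phi'(\tau(s))}{1-\Phi(\tau(s))}\sim s .
\]
Integration gives both statements.
\end{proof}

\begin{lemma}\label{L5}
As $s\to\infty$, uniformly in $u\in\mathcal U$, $\|x\|\le\sqrt s$ and $0<\Delta\le1$, the set
\[
J=\{r>0:\ s<T(ru+x)_+^{1/k}\le s+\Delta\}
\]
is an interval of length $\Delta(1+o(1))$ with endpoints $s(1+o(1))$.
\end{lemma}
\begin{proof}
The function $\beta(v)=T(svu+x)_+/s^k$ is convex on $[0,\infty)$. By Lemma \ref{L3}, $\beta(0)\to0$ and $\beta(v)\to v^k$ uniformly on $[1/2,2]$. By convexity, for large $s$ we have $\beta<1$ on $[0,3/4]$ and $\beta>(1+1/s)^k$ on $[3/2,\infty)$. Also by convexity, the one-sided derivatives of $\beta$ converge to $kv^{k-1}$ uniformly on $[3/4,3/2]$. Hence $J/s=\{1<\beta\le(1+\Delta/s)^k\}$ is an interval shrinking to $1$, of length asymptotic to $\Delta/s$.
\end{proof}

\begin{lemma}\label{L6}
Let $Y_n=T(\sqrt nRU+Z)_+^{1/k}$. If $s\to\infty$, $s/\sqrt n\to0$ and $s^{-2}\le\Delta\le1$, then
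\[
P(s<Y_n\le s+\Delta)\sim\frac{\Delta}{\sqrt n}\,g\Bigl(\frac s{\sqrt n}\Bigr),\qquad
P(Y_n\le s+1)=O\Bigl(\frac{s}{\sqrt n}\,g\Bigl(\frac s{\sqrt n}\Bigr)\Bigr).
\]
\end{lemma}
\begin{proof}
By Lemma \ref{L3}, $T(ru+x)_+^{1/k}\ge r/2$ for $r\ge C(1+\|x\|)$. So $Y_n\le s+1$ forces $\sqrt nR\le Cs(1+\|Z\|)$, and
\begin{equation}\label{dom}
P(Y_n\le s+1\mid Z)\le C(1+\|Z\|)^{d+1}\frac{s}{\sqrt n}\,g\Bigl(\frac s{\sqrt n}\Bigr).
\end{equation}
This proves the second statement. By (\ref{dom}) and Fernique's theorem, the event $\|Z\|>\sqrt s$ contributes $O(s^{-3})g(s/\sqrt n)/\sqrt n$ to the first, which is negligible.

Given $Z=x$ with $\|x\|\le\sqrt s$, the probability in the first statement is
\[
\int\nu(du)\int_{J/\sqrt n}g(r)w(r,u)\,dr .
\]
By Lemma \ref{L5}, regular variation and bounded convergence, this is asymptotic to $\Delta g(s/\sqrt n)/\sqrt n$, uniformly in $x$.
\end{proof}

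\begin{proof}[Proof of Theorem \ref{T1}]
Use Assumption \ref{A3} with the exponent $A'=A+d+2$. For either choice of $p$ value, uniformly in $t$,
\begin{equation}\label{sand}
\Psi(t+n^{-\gamma})-O(n^{-A'})\le\Psi_n(t)\le\Psi(t-n^{-\gamma})+O(n^{-A'}).
\end{equation}
Put $\hat Y_n=(T_n)_+^{1/k}$. An error $n^{-\gamma}$ in $T_n$ is an error of at most $n^{-\gamma/k}$ in $\hat Y_n$.

(i) Any interval of $\mathcal I_n$ splits into intervals with $\kappa^2\le a/b\le\kappa$. The piece with the worst relative error gives another admissible sequence, so it is enough to treat such intervals.

Put $\lambda=\log(b/a)$, and define $s$ by $Q(s)=b$. By Lemma \ref{L4}, $s\sim\sqrt{2\log(1/b)}=O(\sqrt{\log n})$, so $sn^{-\gamma/k}\to0$. Lemma \ref{L4} and (\ref{sand}) give
\[
\Psi_n\bigl((s+y/s)^k\bigr)/b\to e^{-y}
\]
locally uniformly in $y$. Since $\Psi_n$ is monotone, for each small $\eta>0$ and large $n$,
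\[
\Bigl\{\frac\eta s<\hat Y_n-s\le\frac{\lambda-\eta}s\Bigr\}\subset\{p_n\in(a,b]\}\subset\Bigl\{-\frac\eta s<\hat Y_n-s\le\frac{\lambda+\eta}s\Bigr\}.
\]
These windows lie below $\log n$. By Assumption \ref{A3}, we may therefore replace $\hat Y_n$ by $T(Z)_+^{1/k}$ under $P_0$, and by $Y_n$ under $P_1$. The cost is to double $\eta$ and to add $O(n^{-A'})$ to the probabilities. Lemmas \ref{L4} and \ref{L6}, followed by $\eta\to0$, give
\[
P_0(p_n\in(a,b])\sim b(1-e^{-\lambda})=b-a,
\]
\[
P_1(p_n\in(a,b])\sim\frac{\lambda}{s\sqrt n}\,g\Bigl(\frac s{\sqrt n}\Bigr)=\frac\lambda n\,h\Bigl(\frac{s^2}{2n}\Bigr).
\]
The main terms are at least $cn^{-A}$ and $cn^{-d/2-1}$, so the terms $O(n^{-A'})$ are negligible. Finally, by regular variation,
\[
\int_a^b\frac{dp}{B_n^*(p)}=\int_{\log(1/b)}^{\log(1/a)}\frac1n\,h\Bigl(\frac xn\Bigr)dx\sim\frac\lambda n\,h\Bigl(\frac{s^2}{2n}\Bigr).
\]
This proves (i).

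The same argument with half-lines, and the second part of Lemma \ref{L6}, give for $n^{-A}\le b\to0$
\begin{equation}\label{tails}
P_0(p_n\le b)\sim b,\qquad P_1(p_n>b)=O\Bigl(\frac{\log(1/b)}n\,h\Bigl(\frac{\log(1/b)}n\Bigr)\Bigr).
\end{equation}
In particular $P_1(p_n>n^{-A})\to0$.

(ii) Take any $I_n\in\mathcal I_n$, and pass to a subsequence along which $b_n$ converges. If the limit is zero, apply (i). Otherwise $b_n-a_n$ is bounded away from zero. So is $P_0(p_n\in I_n)$, because $p_n$ is asymptotically uniform under $P_0$. On the other hand $P_1(p_n\in I_n)\to0$, and
\[
\int_{I_n}\frac{dp}{B_n^*(p)}\le P(nR^2/2\le A\log n)\to0 .
\]
So both posterior probabilities tend to one.
\end{proof}

\begin{proof}[Proof of Corollary \ref{C1}]
Since $h$ is regularly varying with index $d/2-1$, we have $x_n=\log(1/\alpha_n^*)\sim(d/2)\log n$. Take $A>d/2$. For fixed $0<c<c'$, Theorem \ref{T1} gives
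\[
\omega P_1(c\alpha_n^*<p_n\le c'\alpha_n^*)\sim\alpha_n^*\log(c'/c).
\]
Consider levels $\alpha=v_n\alpha_n^*$, with $v_n\to v\in[0,\infty]$ and $v\neq1$ along a subsequence. Let $\mathcal E_n$ be their excess risk over $\alpha_n^*$, divided by $\alpha_n^*$.

If $0<v<\infty$, then $\mathcal E_n\to v-1-\log v>0$ by (\ref{tails}).

If $v=0$, the interval $(e^{-2}\alpha_n^*,\alpha_n^*]$ alone gives $\liminf\mathcal E_n\ge2-1>0$.

If $v=\infty$, then $P_0(p_n\le\alpha)\sim v_n\alpha_n^*$. Also $P_1(\alpha_n^*<p_n\le\alpha)=O(\alpha_n^*\log v_n)$. This follows from Theorem \ref{T1} when $\log v_n\le x_n/2$, and from (\ref{tails}) otherwise. Hence $\mathcal E_n\to\infty$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{C2}]
We have $1/B_{01}(I)=E_0[B_{10}\mid p_n\in I]$, and $p_n$ is a nonincreasing function of $B_{10}$. So a sample with $p$ value $p$ satisfies
\[
B_{01}\bigl((\kappa^2p,\kappa p]\bigr)\le B_{01}\le B_{01}\bigl((p,p/\kappa]\bigr).
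\]
By Theorem \ref{T1} with $A+1$ in place of $A$, both bounds are within a factor $\kappa^{-2}+o(1)$ of $B_n^*(p)$. Let $\kappa\to1$.

For the uniform statement, two cases remain. If $p_n<n^{-A}$, then $B_{01}\le B_{01}((n^{-A},2n^{-A}])\to0$, and $B_n^*(n^{-A})\to0$. If $p_n\ge b>0$, then $B_{01}\ge B_{01}((b/4,b/2])\to\infty$, and $B_n^*(\tilde p_n)\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T2}]
Let $Q(s)=p$ and $Q(s+\Delta)=\kappa p$. By Lemma \ref{L4}, $s^2\sim2\log(1/p)$ and $\Delta\sim\log(1/\kappa)/s$.

A nonincreasing density is at most $1/r$ at $r$. By Lemma \ref{L5}, uniformly over $\Gamma$, the $P_1$-probability of the interval is at most
\[
(1+o(1))\Delta/s+P(\|Z\|>\sqrt s)\sim\log(1/\kappa)/s^2 .
\]
Taking $R$ uniform on $(0,(1+\varepsilon)s)$ attains this up to the factor $1+\varepsilon$. The $P_0$-probability is $(1-\kappa)p$, which gives the first statement.

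For the second, the density $\xi re^{-\xi r^2/2}$ is at most $2/(er)$, and so is any mixture of such densities. The choice $\xi=2/s^2$ attains the bound at $r=s$.
\end{proof}

\section{The Gaussian approximation in the examples}

Say that an event is \emph{likely} if it fails with probability $O(n^{-A})$, uniformly in $\theta$. For a class $\mathcal F$ as in Section 2.1.2 we use two facts.
\begin{itemize}
\item Berthet and Mason (2006, Proposition 1): there is $\gamma_0>0$ such that, for each $A$, an $F_0$-sample can be coupled with $Z$ so that $\|\mathbb G_n-Z\|\le C_An^{-\gamma_0}$ is likely.
\item The empirical measure $\hat F_m$ of a sample of size $m$ from any $F$ satisfies $P(\sqrt m\|\hat F_m-F\|>C+y)\le e^{-cy^2}$ for $y>0$, with constants depending only on $\mathcal F$. This is the uniform entropy bound (van der Vaart and Wellner, 1996, Theorem 2.14.1) combined with the bounded differences inequality.
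\end{itemize}

\begin{proof}[Proof of Proposition \ref{P1}]
Under $H_0$, use the first fact. Under $H_1$, it is likely that
\begin{equation}\label{noise}
\|\mathbb G_n-\sqrt n(F_\theta-F_0)\|\le\log n,\qquad\|Z\|\le\log n .
\end{equation}
If $\sqrt nR>(\log n)^2$, both statistics then exceed $c(\log n)^2-C\log n>\log n$.

Suppose $\sqrt nR\le(\log n)^2$. Write $F_\theta-F_0=\delta(F^+-F^-)$, with mutually singular probabilities $F^\pm$ and $\delta\le CR$. Generate an $F_0$-sample $X_i^0$ coupled with $Z$, independently of $\theta$. Then generate each $X_i$ from $X_i^0$ by a maximal coupling.

The number $M$ of pairs that differ is binomial $(n,\delta)$. Given which pairs they are, their entries form samples from $F^+$ and $F^-$, with empirical measures $\hat F^\pm$. If $\mathbb G_n^0$ is the process of the $X_i^0$, then
\[
\mathbb G_n-\mathbb G_n^0-\sqrt n(F_\theta-F_0)
=\frac{M(\hat F^+-F^+)-M(\hat F^--F^-)+(M-n\delta)(F^+-F^-)}{\sqrt n}.
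\]
Since $n\delta\le C\sqrt n(\log n)^2$, Bernstein's inequality and the second fact make it likely that this has norm $O(n^{-1/4}(\log n)^2)$. Also $\sqrt n\|F_\theta-F_0-RU\|\le C(\log n)^4/\sqrt n$. So, for any $\gamma_1<\min(\gamma_0,1/4)$, it is likely that
\begin{equation}\label{couple}
\|\mathbb G_n-\sqrt nRU-Z\|\le n^{-\gamma_1}.
\end{equation}
As $T$ is Lipschitz, the proposition follows.
\end{proof}

\paragraph{The Bayes factor of Section 2.1.3.}
Take $\mathcal F=\{\xi_v\}$, $\mathbb B=C(V)$, $R=r$ and $U=U_v$, where $U_v(v')=F_0(\xi_v\xi_{v'})$. Then $F_\theta-F_0=RU$, the set of directions is compact, and (\ref{noise}) and (\ref{couple}) apply. With $c$ the constant in the prior density, put
\[
T(x)=2\log\int_V\int_0^\infty e^{tx(v)-t^2/2}\,t^{d-1}dt\,\mu(dv),\qquad T_n=2\log\frac{n^{d/2}B_{10}}{c}.
\]
The function $T$ is convex by H\"older's inequality. Since $\mu$ has full support, $N(x)=(\max x)_+$ with $k=2$. Thus $\max_{\mathcal K}N=1$ and $N(U_v)=1$. On every line parallel to $U_v\in\mathcal K$, the function $T$ is analytic and nonconstant, so $T(Z)$ has no atoms. This verifies Assumptions \ref{A1} and \ref{A2}.

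Differentiating under the integral gives
\[
|T(x)-T(y)|\le C(1+\|x\|+\|y\|)\|x-y\|.
\]
Substituting $r=t/\sqrt n$ gives
\[
e^{T_n/2}=\int_V\int_0^{r_0\sqrt n}\prod_i\Bigl(1+\frac{t\xi_v(X_i)}{\sqrt n}\Bigr)\,t^{d-1}\bigl(1+O(t/\sqrt n)\bigr)dt\,\mu(dv).
\]

Under $H_0$, or when $\sqrt nR\le(\log n)^2$, it is likely that
\[
\|\mathbb G_n\|\le2(\log n)^2,\qquad \sup_v\Bigl|\frac1n\sum_i\xi_v^2(X_i)-1\Bigr|\le n^{-1/3}.
\]
The logarithm of the product is then $t\mathbb G_n(v)-t^2/2+O(n^{-1/4})$ for $t\le(\log n)^3$. For all $t$ it is at most $t\mathbb G_n(v)-t^2/8$, because $\log(1+y)\le y-y^2/4$ for $|y|\le1/2$. So the range $t>(\log n)^3$ contributes less than any power of $1/n$ to $e^{T_n/2}$ and to $e^{T(\mathbb G_n)/2}$. The latter is at least a constant times $(\log n)^{-2d}$. Hence $T_n=T(\mathbb G_n)+O(n^{-1/4})$, and (\ref{couple}) gives the required approximation.

Finally let $\sqrt nR>(\log n)^2$, with true location $v$. On a ball of fixed radius around $v$ we have $U_v\ge3/4$, and the $\mu$-mass of such balls is bounded below. By (\ref{noise}), it is likely that both $\mathbb G_n$ and $\sqrt nRU+Z$ exceed $(\log n)^2/2$ on this ball. Restrict both integrals to the ball and to $0\le t-(\log n)^{3/2}\le1$, and use $\log(1+y)\ge y-y^2$. Both statistics are then at least $(\log n)^{7/2}-C(\log n)^3>(\log n)^2$. This verifies Assumption \ref{A3}.

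\end{document}
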